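# How Far Is a GCN from a Perceptron? The Sharp Bias–Variance Law for Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

NT and Maehara argued that a graph convolutional network (GCN) on noisy features behaves like the perceptron with the same weights on the true features. For two layers and true features of frequency at most $\epsilon$, they gave an error of order $\epsilon^{1/4}$. We determine the worst-case error. On every graph, for every depth $k$ and all Lipschitz layers, we bound it by an explicit function of the variation of the true features and the size of the once-filtered noise. ReLU networks attain this bound as $k\to\infty$, constants included, at every noise level. Without noise, the sharp rate is $(0.638\ldots+o(1))\sqrt{k\epsilon}$, and for two ReLU layers it is $(\frac12+o(1))\sqrt\epsilon$. The noise term need not decrease with depth, but the part that persists is a deterministic distortion of the function computed at each vertex.

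## 1 Introduction

A GCN [2] alternates neighborhood averaging with a nonlinear map applied at each vertex. Deleting the averaging steps leaves a multi-layer perceptron (MLP). The two are close in practice: the averaging can be moved to a preprocessing stage [1, 3], and weights trained in one model are useful in the other [4, 5]. This leads to a quantitative question: *how far can a GCN move away from the MLP with the same weights?* We study it in the model of NT and Maehara [1].

**Assumption 1.** The observation is $X=\bar X+Z$, where the true features $\bar X$ have frequency at most $\epsilon$ and $Z$ is white noise.

The main theorem of [1] (Theorem 2 there, made precise in Theorems 7 and 8) compares graph networks on $X$ with the MLP on $\bar X$. It states an error $\tilde O(\epsilon^{1/2})$ when all averaging precedes the MLP, and $\tilde O(\epsilon^{1/4})$ for a two-layer GCN. The first case concerns a linear filter. The second is harder, because each activation creates new frequencies. Our answer for this case is given by the function

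$$
\Psi(\nu,b)=\sup_{x>0}\Big\{\nu e^{-x}+b\,\frac{1-e^{-x}}{\sqrt x}\Big\},\qquad \nu,b\ge0 .
$$

**Our first contribution** is an upper bound in terms of $\Psi$ for every graph, depth and width (Section 4). **Our second contribution** is a matching lower bound (Section 6). Together they give the following result.

**Theorem 2** (Informal; see Theorems 6 and 10). *Suppose Assumption 1, and let $\nu$ be the size of the noise after one averaging step. For $k$ layers that are $1$-Lipschitz, the largest possible distance between the GCN on $X$ and the MLP on $\bar X$ is*

$$
(1+o(1))\,\Psi\big(\nu,\sqrt{k\epsilon}\,\|\bar X\|\big)\qquad(k\to\infty).
$$

**Our third contribution** explains why only one averaging step acts on the noise in this law. Activations turn noise into a systematic shift. If the MLP is replaced by a vertex-wise function that includes this shift, all $k$ averaging steps reduce the noise (Section 5).

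## 2 Graph Signal Processing

Let $\mathcal G$ be a simple undirected graph on $n$ vertices with adjacency matrix $A$. For $\gamma>0$, put $\tilde A=A+\gamma I$, and let $\tilde D=\operatorname{diag}(\tilde d_i)$ contain its row sums. We write $P=\tilde D^{-1}\tilde A$ and $L=I-P$.

A feature matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $|x_i|$ is the Euclidean norm. We use

$$
\langle X,Y\rangle=\sum_i\tilde d_i\,x_i\cdot y_i,\qquad \|X\|^2=\langle X,X\rangle .
$$

In this inner product $P$ is self-adjoint, with spectrum in $[-1,1]$. Since $\tilde d_i(P^t)_{ij}$ is symmetric and $P^t$ is stochastic,

$$
\sum_{i,j}\tilde d_i(P^t)_{ij}|x_i-y_j|^2=\|X\|^2+\|Y\|^2-2\langle X,P^tY\rangle\qquad(t=0,1,\dots). \tag{1}
$$

The *variation* of $X$ is $\Delta(X)=\langle X,LX\rangle=\sum_{\{i,j\}\text{ edge}}|x_i-x_j|^2$. We say that $X$ has *frequency at most $\epsilon$* if its columns lie in the span of the eigenvectors of $L$ with eigenvalue at most $\epsilon$. Then $\Delta(X)\le\epsilon\|X\|^2$ and $\|LX\|\le\epsilon\|X\|$. The mean return probability of the random walk is $R(2k)=\operatorname{tr}(P^{2k})/n$.

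A network of depth $k$ consists of maps $\phi_1,\dots,\phi_k$ between Euclidean spaces, applied row by row. We assume that $\phi_l$ is $\rho_l$-Lipschitz with $\rho_l>0$, and put $\Lambda=\prod_l\rho_l$. Define

$$
h_{\rm GCN}(X)=\phi_k(P\,\phi_{k-1}(\cdots\phi_1(PX))),\qquad h_{\rm MLP}(X)=\phi_k(\phi_{k-1}(\cdots\phi_1(X))).
$$

A *ReLU layer* is $\phi_l(v)=\operatorname{ReLU}(vW_l+c_l)$, and for it we take $\rho_l$ to be at least the spectral norm of $W_l$. The GCN of [1] has $k=2$, no biases, and a softmax as its last activation.

## 3 Moving Away from the Perceptron Costs Energy

We follow the hidden state $H$ of the GCN and the hidden state $M$ of the MLP through two quantities. With $N=I-P^2$, they are

$$
\begin{aligned}
E(H)&=\langle H,NH\rangle=\tfrac12\sum_{i,j}\tilde d_i(P^2)_{ij}|h_i-h_j|^2,\\
U(H,M)&=\|H\|^2+\|M\|^2-\langle H,(I+P)M\rangle=\tfrac12\sum_{i,j}\tilde d_i(I+P)_{ij}|h_i-m_j|^2 .
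\end{aligned}
$$

The sums come from (1). They show that $E$ and $U$, like $\Delta$, cannot increase when the same $1$-Lipschitz map is applied to all rows. We use $U$ in place of $\|H-M\|^2$ because it is insensitive to the sign flips caused by eigenvalues of $P$ near $-1$.

**Lemma 3.** *For all $H,M$ we have $E(PH)\le E(H)$, and the increment $t=U(PH,M)-U(H,M)$ satisfies*

$$
t\le\sqrt{E(H)E(M)}-E(H),\qquad t\le\sqrt{U(H,M)\,\big(E(H)-E(PH)\big)} .
$$

*Moreover, $U(PM,M)=\Delta(M)$ and $\|H-M\|\le\sqrt{U(H,M)}+\sqrt{\Delta(M)/2}$.*

So the GCN can move away from the MLP only while its energy $E(H)$ is smaller than $E(M)$, and each such move consumes some of that energy. The next lemma bounds how far these two constraints allow it to go.

**Lemma 4.** *Let $u_1,\dots,u_k\ge0$ and $y_1\ge\dots\ge y_k\ge0$ satisfy*

$$
u_{l+1}-u_l\le\min\Big\{\sqrt{y_l}-y_l,\ \sqrt{u_l(y_l-y_{l+1})}\Big\}\qquad(1\le l<k).
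$$

*Then $\sqrt{u_k}\le\Psi\big(\sqrt{u_1},\sqrt{(k+1)/2}\big)$.*

The function $\Psi$ is nondecreasing, positively homogeneous and subadditive. It satisfies $\Psi(\nu,0)=\nu$ and $\Psi(0,b)=\kappa b$, where

$$
\kappa=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.638\ldots
$$

Cauchy–Schwarz gives $(1-e^{-x})^2\le x(1-e^{-2x})/2$, and a second application gives

$$
\max\{\nu,\kappa b\}\le\Psi(\nu,b)\le\sqrt{\nu^2+b^2/2}. \tag{2}
$$

## 4 Bias–Variance Trade-off for Deep GCNs

Our probabilistic statements use the model of [1, Assumption 4].

**Assumption 5** (Precise form of Assumption 1). $X=\bar X+Z$, where $\bar X$ has frequency at most $\epsilon$, and the coordinates of $Z$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis are independent $\mathcal N(0,\sigma^2)$ variables. Equivalently, the rows $z_i\sim\mathcal N(0,\sigma^2I_d/\tilde d_i)$ are independent.

Put $\nu_k^2=\mathbb E\|P^kZ\|^2=\sigma^2d\operatorname{tr}(P^{2k})=R(2k)\,\mathbb E\|Z\|^2$, and note that $\sigma\le\nu_k/\sqrt d$. By Gaussian concentration [6, Theorem 5.6], a $1$-Lipschitz function of $Z$ exceeds its mean by more than $\sigma_\delta:=\sigma\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. In particular,

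$$
\Pr\big(\|P^kZ\|\le\nu_k+\sigma_\delta\big)\ge1-\delta. \tag{3}
$$

The main bound itself is deterministic and needs no assumption on the features.

**Theorem 6.** *For every graph, every network of depth $k\ge1$, and all $\bar X,Z$,*

$$
\|h_{\rm GCN}(\bar X+Z)-h_{\rm MLP}(\bar X)\|\le\Lambda\Big[\Psi\Big(\|PZ\|,\sqrt{k\,\Delta(\bar X)}\Big)+2\sqrt{\Delta(\bar X)}\Big].
$$

Subadditivity of $\Psi$ and (3) give a simpler form.

**Corollary 7.** *Under Assumption 5, with probability at least $1-\delta$, simultaneously for all depths and all networks,*

$$
\|h_{\rm GCN}(X)-h_{\rm MLP}(\bar X)\|\le\Lambda\big[(\kappa\sqrt k+2)\sqrt\epsilon\,\|\bar X\|+\nu_1+\sigma_\delta\big].\qquad\square
$$

The event does not depend on the network, so the weights may be trained on $X$. For the architecture of [1] we also obtain the best leading constant.

**Theorem 8.** *Let $k=2$, let $\phi_1$ be a ReLU layer, and let $\bar X$ have frequency at most $\epsilon$. Then, for all $Z$,*

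$$
\|h_{\rm GCN}(\bar X+Z)-h_{\rm MLP}(\bar X)\|\le\Lambda\big[(\tfrac12\sqrt\epsilon+2\epsilon)\|\bar X\|+\|PZ\|\big].
$$

**Comparison with the two-layer bound.** The proof of [1, Theorem 8] ends with a bias $O(\epsilon^{1/4})\|\bar X\|$ and a separate noise term. Theorem 8 doubles this exponent. The statement in [1] absorbs the noise term into $\tilde O(\epsilon^{1/4})\mathbb E\|Z\|$. Proposition 11(b) shows that this is not possible in general: a term of order $\sqrt{R(2)}\,\mathbb E\|Z\|$ must remain.

**Comparison with gfNN and SGC.** These models [1, 3] compute $h_{\rm MLP}(P^kX)$. Since $\|(I-P^k)\bar X\|\le k\|L\bar X\|$, their error obeys the elementary bound

$$
\|h_{\rm MLP}(P^kX)-h_{\rm MLP}(\bar X)\|\le\Lambda\big[k\epsilon\|\bar X\|+\|P^kZ\|\big]. \tag{4}
$$

In the worst case, interleaving the activations thus replaces $k\epsilon$ by $\kappa\sqrt{k\epsilon}$, and $R(2k)$ by $R(2)$.

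The function $\Psi$ has a linear interpretation. Take a signal of the single frequency $x/k$ with variation $b^2/k$, perturb it by a vector of norm $\nu$ pointing the opposite way, and apply $P^k$. As $k\to\infty$, the distance to the original signal tends to the expression inside the supremum defining $\Psi$. Activations can therefore move the signal to the worst frequency and align the noise against it. Theorem 6 says that, to leading order, they can do nothing worse.

## 5 Noise-Averaged Networks

Under Assumption 5, define for each vertex $i$ and each $v\in\mathbb R^d$

$$
\Phi_i(v)=\mathbb E\,h_{\rm GCN}(\mathbf 1v+Z)_i ,
$$

where $\mathbf 1v$ has all rows equal to $v$. Let $\Phi(\bar X)$ have rows $\Phi_i(\bar x_i)$. Like the MLP, this predictor reads only the true feature of the vertex itself. It equals the MLP when $\sigma=0$.

**Theorem 9.** *Suppose Assumption 5 and fix a network of depth $k$. Each $\Phi_i$ is $\Lambda$-Lipschitz, and all $\Phi_i$ coincide if the graph is vertex-transitive. Moreover,*

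$$
\mathbb E\|h_{\rm GCN}(X)-\Phi(\bar X)\|^2\le\Lambda^2\big(2k\epsilon\|\bar X\|^2+\nu_k^2\big),
$$

*and with probability at least $1-\delta$ the distance is at most $\Lambda\big(\sqrt{2k\epsilon}\,\|\bar X\|+\nu_k+\sigma_\delta\big)$.*

Consider the regime of [1, Corollary 6]: $\nu_0=O(\|\bar X\|)$, and $R(2k)=O(\bar d^{-k})$ for a constant $\bar d>1$ up to logarithmic depth, here $k=\lceil2\log_{\bar d}(1/\epsilon)\rceil$. Then $\sigma\le\nu_k=O(\epsilon)\|\bar X\|$. For fixed $\delta$, the GCN is within $O(\sqrt{\epsilon\log(1/\epsilon)})\Lambda\|\bar X\|$ of $\Phi(\bar X)$. So an error that vanishes with $\epsilon$ does hold for GCNs, with $\Phi$ as the reference. In the same regime, (4) gives $O(\epsilon\log(1/\epsilon))$ for gfNN, in place of the $\tilde O(\sqrt\epsilon)$ of [1, Theorem 7].

## 6 Extremal Examples

In this section $\gamma=1$, as in the standard GCN, and all layers are ReLU layers. The first result shows that $\Psi$ cannot be lowered at any point.

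**Theorem 10.** *Let $\nu\ge0$ and $b,\eta>0$. There are $d$ and $k_0$ such that for every $k\ge k_0$ there exist*

- *a connected graph and data satisfying Assumption 5, with $\nu_1=\nu$ and $\sqrt{k\epsilon}\,\|\bar X\|=b$, and*
- *a ReLU network of depth $k$ and width at most $d+1$, independent of $Z$, whose weight matrices have spectral norm at most $1$,*

*for which, with probability at least $1-\eta$,*

$$
\|PZ\|\le\nu+\eta\qquad\text{and}\qquad\|h_{\rm GCN}(X)-h_{\rm MLP}(\bar X)\|\ge\Psi(\nu,b)-\eta .
$$

On the same event, Theorem 6 bounds the error by $\Psi(\nu,b)+\eta+2b/\sqrt k$. This is the precise meaning of Theorem 2. Two simpler examples need only width one and no biases.

**Proposition 11.**

*(a) There are connected graphs with $R(2)\le\epsilon\to0$, noiseless features of frequency $\epsilon$, and two-layer ReLU networks with $\Lambda=1$ whose error is $(\frac12+o(1))\sqrt\epsilon\,\|\bar X\|$.*

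*(b) On every regular graph and at every depth, there are nonzero features of frequency $0$ and a ReLU network with $\Lambda=1$ whose expected error under Assumption 5 is at least $\nu_1/\sqrt{4\pi}$.*

Both examples are compatible with the return-probability condition of [1]. In (a), $R(2j)\le\epsilon$ for all $j\ge1$. In (b), one may take cubic graphs of large girth. Replacing the scalar output $h$ by the softmax of $(th,0)$, with $t$ small, changes the ratio of the error to $\Lambda$ only by a constant factor.

## 7 Discussion

Later quantitative work on denoising by graph convolutions has mostly treated linear propagation [7, 8, 9, 10]. Among these, Chen et al. [10] study a bias–variance trade-off on a fixed graph and analyze the variance through walks. For nonlinear networks, Oono and Suzuki [11] and Cai and Wang [12] show that the hidden states collapse under conditions on the spectral gap and the weights. We know of no earlier sharp comparison of a GCN with its MLP, and our bounds require no spectral gap.

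Several ingredients come from elsewhere.

- That activations do not increase variation appears in [1] and is central to [12]. Summing one-layer errors with this fact gives $\Lambda[\|PZ\|+k\sqrt{2\Delta(\bar X)}]$, which has the right power of $\epsilon$ but is linear in $k$.
- Theorem 9 combines a random-walk sensitivity bound, of the kind used in [13, 14], with the Efron–Stein inequality and Ball's Markov type inequality for Hilbert space [15]. This route gives the order $\sqrt k$, with constant $\sqrt2$.
- The lower bound uses the fact that deep norm-constrained ReLU networks approximate the absolute value. See Murari, Furuya and Schönlieb [16, Appendix A], and Goujon [17] for universality of such networks.

The new steps are the two constraints of Lemma 3, their solution in Lemma 4, and the construction showing that the resulting function $\Psi$ is exact.

Our results concern the worst case and shared weights. The factor $\Lambda$ can be large for trained networks. The networks in Theorem 10 use biases, and the examples there have $k\epsilon$ small. We have not determined the best lower-order term in Theorem 6, or the best constant for deep ReLU networks without biases.

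## Appendix A Proofs

**Proof of Lemma 3.** The operator $N=(I-P)(I+P)$ is positive semidefinite. Expanding the definitions gives

$$
t=\langle NH,M-H\rangle,\qquad E(H)-E(PH)=\|NH\|^2 . \tag{5}
$$

The first bound on $t$ is Cauchy–Schwarz for the form $\langle\cdot,N\cdot\rangle$.

Put $Q=(I+P)/2$, so that $I-Q=L/2$. Since $\|QH\|\le\|H\|$,

$$
U(H,M)=\|M-QH\|^2+\|H\|^2-\|QH\|^2\ge\|M-QH\|^2 . \tag{6}
$$

The operator $NL$ is positive semidefinite. Hence

$$
t=\langle NH,M-QH\rangle-\tfrac12\langle NH,LH\rangle\le\|NH\|\sqrt{U(H,M)},
$$

which is the second bound, by (5).

Taking $H=M$ in (5) gives $U(PM,M)=U(M,M)=\Delta(M)$. Finally, $U$ is symmetric and $L^2\preceq2L$, so (6) yields

$$
\|H-M\|\le\|H-QM\|+\tfrac12\|LM\|\le\sqrt{U(H,M)}+\sqrt{\Delta(M)/2}.\qquad\square
$$

**Proof of Lemma 4.** Put $w=\sqrt{u_k}$. If $w\le\sqrt{u_1}$, the claim follows from (2). Otherwise fix $w_0\in(\sqrt{u_1},w)$. We prove $w\le\Psi(w_0,\sqrt{(k+1)/2})$ and then let $w_0\downarrow\sqrt{u_1}$. The plan is to find a weight $G$ for which $G(y_l)u_l$ grows by at most $1$ per step, apart from a total error of $2$.

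*Step 1: parameters.* The function $f(s)=2\log s+1/s$ strictly decreases on $(0,\frac12]$ and strictly increases on $[\frac12,1]$, with $f(0+)=\infty$ and $f(1)=1$. The difference $f(1-w/r)-f(1-w_0/r)$ tends to $+\infty$ as $r\downarrow w$, and is negative at $r=2w$. Choose $r\in(w,2w)$ where it vanishes, and set $z_0=1-w_0/r$ and $z_1=1-w/r$. Then

$$
0<z_1<\tfrac12<z_0<1,\qquad f(z_1)=f(z_0)<1 .
$$

For $s\in[z_1,z_0]$ let $a(s)=f(z_0)-f(s)$. This vanishes at both endpoints. Using $-\log s\le1/s-1$, we get

$$
0\le a(s)\le1-2\log s-\frac1s\le\frac{1-s}{s}. \tag{7}
$$

*Step 2: the weight.* Define

$$
G(s^2)=\frac1{s(1-s)}+\frac{a(s)}{(1-s)^2}=\frac{f(z_0)-1-2\log s}{(1-s)^2}\qquad(z_1\le s\le z_0).
$$

Extend $G$ continuously to $[0,\infty)$ by a constant on each side. Differentiation gives

$$
G'(s^2)=\frac{a(s)}{s(1-s)^3}\qquad(z_1\le s\le z_0).
$$

So $G$ is $C^1$ and nondecreasing. Its minimum is $1/(z_1(1-z_1))$ and its maximum is $1/(z_0(1-z_0))$. By (7), $G(\frac14)\le8$.

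Let $g(y)=(\sqrt y-y)_+$. We claim that

$$
G(y)\,t-G'(y)\,t^2\le1\qquad\text{for }y\ge0,\ 0\le t\le g(y). \tag{8}
$$

For $y\le z_1^2$ we have $G(y)=1/g(z_1^2)$ and $g(y)\le g(z_1^2)$, so (8) holds. The case $y\ge z_0^2$ is the same with $z_0$ in place of $z_1$. For $y=s^2$ in between, write $t=\theta s(1-s)$ with $\theta\in[0,1]$. By (7), the left side of (8) equals

$$
\theta+\frac{s\,a(s)}{1-s}(\theta-\theta^2)\le2\theta-\theta^2\le1 .
$$

*Step 3: one step.* Let $\bar g(y)=g(\min\{y,\frac14\})$. This function is nondecreasing with values in $[0,\frac14]$, and $g-\bar g$ is nonincreasing. Put $D_l=\bar g(y_l)-\bar g(y_{l+1})\ge0$. We show that

$$
G(y_{l+1})u_{l+1}-G(y_l)u_l\le1+8D_l . \tag{9}
$$

Let $t=u_{l+1}-u_l$. If $t\le0$, the left side is at most $0$. If $t>0$, the hypothesis gives $t\le g(y_l)$, $y_{l+1}<y_l$ and $u_l\ge t^2/(y_l-y_{l+1})$. The left side of (9) is then

$$
G(y_{l+1})t-\big(G(y_l)-G(y_{l+1})\big)u_l\le\frac1{y_l-y_{l+1}}\int_{y_{l+1}}^{y_l}\big[G(y_{l+1})t-G'(y)t^2\big]\,dy .
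$$

For $y$ in this interval let $t_y=\min\{t,g(y)\}$. Then $0\le t-t_y\le(g(y_l)-g(y))_+\le D_l$. By monotonicity of $G$ and (8), the integrand is at most

$$
G(y)t_y-G'(y)t_y^2+G(y_{l+1})(t-t_y)\le1+G(y_{l+1})D_l .
$$

If $D_l>0$, then $y_{l+1}<\frac14$, and so $G(y_{l+1})\le8$. This proves (9).

*Step 4: summation.* Since $\sum_lD_l\le\frac14$, summing (9) over the $k-1$ steps gives

$$
\frac{w^2}{z_1(1-z_1)}-\frac{w_0^2}{z_0(1-z_0)}\le k+1 .
$$

As $w=r(1-z_1)$ and $w_0=r(1-z_0)$, the left side equals $r^2(1/z_1-1/z_0)$. Let $x=\log(z_0/z_1)>0$. The equation $f(z_0)=f(z_1)$ says that $1/z_1-1/z_0=2x$. Therefore $r\le\sqrt{(k+1)/(2x)}$. From $z_1=z_0e^{-x}$ we conclude that

$$
w=w_0e^{-x}+r(1-e^{-x})\le\Psi\big(w_0,\sqrt{(k+1)/2}\big).\qquad\square
$$

**Proof of Theorem 6.** Let $\Lambda_l=\rho_1\cdots\rho_l$ and $\Lambda_0=1$. Replacing $\phi_l(v)$ by $\phi_l(\Lambda_{l-1}v)/\Lambda_l$ divides both outputs by $\Lambda$. So we may assume that all layers are $1$-Lipschitz.

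Put $H_0=\bar X+Z$, $M_0=\bar X$, $H_l=\phi_l(PH_{l-1})$ and $M_l=\phi_l(M_{l-1})$. Fix $V>\Delta(\bar X)$. Then $\Delta(M_l)\le V$ for all $l$, and $E(M_l)\le2V$ because $N\preceq2L$. Also,

$$
U(H_{l+1},M_{l+1})\le U(PH_l,M_l),\qquad E(H_{l+1})\le E(PH_l).
$$

By Lemma 3, the sequences $u_l=U(H_l,M_l)/(2V)$ and $y_l=E(H_l)/(2V)$ satisfy the hypothesis of Lemma 4. By homogeneity of $\Psi$,

$$
\sqrt{U(H_k,M_k)}\le\Psi\Big(\sqrt{U(H_1,M_1)},\sqrt{(k+1)V}\Big).
$$

Since $\sqrt U$ is a seminorm on pairs $(H,M)$,

$$
\sqrt{U(H_1,M_1)}\le\sqrt{U(P\bar X+PZ,\bar X)}\le\sqrt{U(P\bar X,\bar X)}+\sqrt{U(PZ,0)}\le\sqrt V+\|PZ\| .
$$

The last claim of Lemma 3 and subadditivity of $\Psi$ now give

$$
\|H_k-M_k\|\le\Psi\big(\|PZ\|,\sqrt{kV}\big)+\Big(1+\kappa\big(\sqrt{k+1}-\sqrt k\big)+\tfrac1{\sqrt2}\Big)\sqrt V .
$$

The coefficient of $\sqrt V$ is at most $2$, because $\kappa\le1/\sqrt2$ by (2) and $\sqrt{k+1}-\sqrt k\le\sqrt2-1$. Let $V\downarrow\Delta(\bar X)$. $\square$

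**Proof of Theorem 8.** Let $f$ be a scalar signal, and let $|f|$ denote its entrywise absolute value. At every vertex, $L|f|\le|f|-|Pf|\le|Lf|$. Thus the positive part of $L|f|$ has norm at most $\|Lf\|$. For the negative part, Jensen's inequality gives

$$
\sum_i\tilde d_i\big((P|f|)_i-|f_i|\big)_+^2\le\sum_{i,j}\tilde A_{ij}\big(|f_j|-|f_i|\big)_+^2\le\Delta(f),
$$

since each edge contributes in at most one orientation. As $\operatorname{ReLU}(f)=(f+|f|)/2$, summing these estimates over the columns of any matrix $F$ gives

$$
\|L\operatorname{ReLU}(F)\|\le\|LF\|+\tfrac12\sqrt{\Delta(F)} .
$$

Take $F=\bar XW_1+\mathbf 1c_1$. Since $L\mathbf 1=0$, we obtain $\|L\phi_1(\bar X)\|\le\rho_1(\epsilon+\frac12\sqrt\epsilon)\|\bar X\|$. Furthermore, with $X=\bar X+Z$,

$$
\|P\phi_1(PX)-\phi_1(\bar X)\|\le\rho_1\|PX-\bar X\|+\|L\phi_1(\bar X)\| ,
$$

and $\|PX-\bar X\|\le\epsilon\|\bar X\|+\|PZ\|$. Applying $\phi_2$ multiplies the bound by at most $\rho_2$. $\square$

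**Proof of Theorem 9.** Write $h=h_{\rm GCN}$. Induction over the layers gives, for all $X,X'$,

$$
|h(X)_i-h(X')_i|\le\Lambda\sum_j(P^k)_{ij}|x_j-x'_j| . \tag{10}
$$

Hence $\Phi_i$ is $\Lambda$-Lipschitz. Graph automorphisms commute with $h$ and preserve the law of $Z$, which proves the claim about vertex-transitive graphs.

Apply (10) to $\bar X+Z$ and $\mathbf 1\bar x_i+Z$ and take expectations. Jensen's inequality and (1) give

$$
\|\mathbb Eh(X)-\Phi(\bar X)\|^2\le\Lambda^2\sum_{i,j}\tilde d_i(P^k)_{ij}|\bar x_j-\bar x_i|^2=2\Lambda^2\langle\bar X,(I-P^k)\bar X\rangle\le2k\Lambda^2\Delta(\bar X).
$$

The last step uses $1-p^k\le k(1-p)$ for $p\in[-1,1]$.

Let $X^{(j)}$ be $X$ with $z_j$ replaced by an independent copy. The Efron–Stein inequality [6, Theorem 3.1], applied to each output coordinate, and (10) give

$$
\mathbb E|h(X)_i-\mathbb Eh(X)_i|^2\le\tfrac12\sum_j\mathbb E|h(X)_i-h(X^{(j)})_i|^2\le\Lambda^2\sum_j(P^k)_{ij}^2\,\mathbb E|z_j|^2=\Lambda^2\,\mathbb E|(P^kZ)_i|^2 .
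$$

Summing with weights $\tilde d_i$ bounds the variance by $\Lambda^2\nu_k^2$. Adding the squared bias proves the mean-square bound. The distance $\|h(\bar X+Z)-\Phi(\bar X)\|$ is $\Lambda$-Lipschitz in $Z$, so Gaussian concentration gives the last claim. $\square$

The next lemma rests on the rotation construction of [16, Appendix A]; see also [17]. We include a proof for completeness.

**Lemma 12.** *For all $d\ge1$ and $T,\beta>0$, there is a ReLU network $F:\mathbb R^d\to[0,\infty)$ of width at most $d+1$, with all weight matrices of spectral norm at most $1$, such that $\big|F(v)-|v|\big|\le\beta$ whenever $|v|\le T$.*

*Proof.* Call a map *admissible* if, on each compact set, it is a uniform limit of compositions of ReLUs and $1$-Lipschitz affine maps in dimensions at most $d+1$. Admissible maps are closed under composition and under locally uniform limits.

Projection onto a half-space through the origin is admissible. Rotate its inner normal to the first axis, add a large constant to the other coordinates, apply ReLU, and undo the shift and the rotation.

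Next, the *fold*, which replaces one coordinate $t$ of a vector in $\mathbb R^d$ by $|t|$, is admissible. Embed $t$ as $(t,0)$ in a plane. For $j=1,\dots,s$, with $s\ge3$, project onto the half-plane of polar angles $[-j\pi/s,\ \pi-j\pi/s]$. The positive ray stays fixed. At each step, the image of the negative ray turns by $\pi/s$ and shrinks by the factor $\cos(\pi/s)$. So $t<0$ ends at $(|t|\cos^s(\pi/s),0)$. Drop the extra coordinate and let $s\to\infty$.

Folds and rotations preserve the norm. In a coordinate plane, one fold puts the polar angle in $[0,\pi]$. If the angle lies in $[0,\theta]$, a rotation by $-\theta/2$ followed by a fold puts it in $[0,\theta/2]$. Repeating this and dropping the second coordinate shows that $(v_1,v_2)\mapsto\sqrt{v_1^2+v_2^2}$, with the other coordinates unchanged, is admissible. By induction, so is $v\mapsto|v|$.

Choose an approximation within $\beta$, merge consecutive affine maps, and end with a ReLU. The last step cannot increase the error, since $|v|\ge0$. $\square$

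**Proof of Theorem 10.** Choose $x>0$ that attains the supremum in $\Psi(\nu,b)$ to within $\eta/4$. We will fix, in this order, a small $\beta\in(0,1)$, a large $J$ and a large $d$, and then let $k\to\infty$. Implied constants may depend on everything except $k$. Put $q=\lceil2k/x\rceil$ and $m=Jq$.

*The graph and the data.* Take two cliques $B_+$ and $B_-$ of size $m$, and a set $C$ formed by $J$ disjoint cliques of size $q$. Join $C$ to each of $B_+$ and $B_-$ by a perfect matching. The augmented degrees are $q+2$ on $C$ and $m+1$ on $B_\pm$.

Let $\bar x_i=\pm(1,0,\dots,0)$ on $B_\pm$ and $\bar x_i=0$ on $C$. Then $L\bar X=\epsilon\bar X$ with $\epsilon=1/(m+1)$, and $\sqrt{k\epsilon}\,\|\bar X\|=\sqrt{2mk}$. Choose $\sigma$ so that $\nu_1=(\nu/b)\sqrt{2mk}$. At the end we multiply the features, the noise and all biases by $b/\sqrt{2mk}$. This gives the required normalization and multiplies both outputs by the same factor.

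*The filtered noise.* We have

$$
\operatorname{tr}P^2=\frac{Jq^2}{(q+2)^2}+\frac{2m^2}{(m+1)^2}+\frac{4m}{(m+1)(q+2)}\longrightarrow J+2 .
$$

Since $\nu_1^2=\sigma^2d\operatorname{tr}P^2$, it follows that

$$
\frac{d\sigma^2}{q^2}\to\tau^2,\qquad\text{where }\tau=\frac\nu b\sqrt{\frac{xJ}{J+2}} .
$$

For each of the $J+2$ cliques $K$, let $\xi_K=\sum_{i\in K}z_i/\tilde d_i$. Its coordinates are independent centered Gaussians. Their variance tends to $\tau^2/d$ for $K\subset C$, and to $\tau^2/(J^2d)$ for $K=B_\pm$. Take $J$ so large that $\tau/J<\beta/2$. By the law of large numbers we can then take $d$ so large that, for all large $k$, with probability at least $1-\beta$,

$$
\big||\xi_K|-\tau\big|\le\beta\quad\text{for all }K\subset C,\qquad|\xi_{B_\pm}|\le\beta . \tag{11}
$$

Let $Y$ have rows $\bar x_i+\xi_K$ for $i\in K$. The matrix $PX-Y$ is the sum of $-\epsilon\bar X$ and the noise received along matching edges. The latter has $O(q)$ centered Gaussian entries, each of variance $O(\sigma^2/q^3)=O(1/q)$. Write $|\cdot|_\infty$ for the largest row norm. By a union bound, with probability tending to $1$,

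$$
|PX-Y|_\infty\le q^{-1/4}. \tag{12}
$$

From now on, assume (11) and (12).

*The network.* Take $F$ from Lemma 12 with $T=\tau+2$, and let $r$ be its depth, which does not depend on $k$. Follow it by $k-r$ scalar ReLU layers with weight $1$ and bias $0$. On $C$, the MLP outputs $F(0)\le\beta$.

Let $H_l$ be the hidden states of the GCN, and let $Y_l=\phi_l(\cdots\phi_1(Y))$. Each $Y_l$ is constant on each of the $J+2$ cliques, and its rows are within $2T$ of each other. The walk leaves its clique with probability $O(1/q)$ per step, so $|PY_l-Y_l|_\infty=O(1/q)$. Hence

$$
|H_{l+1}-Y_{l+1}|_\infty\le|H_l-Y_l|_\infty+O(1/q).
$$

By (12), $|H_r-F(Y)|_\infty\le\beta$ for large $k$. With (11), this gives

$$
H_r\ge\tau-3\beta\ \text{ on }C,\qquad H_r\ge1-3\beta\ \text{ on }B_\pm .
$$

Since $H_r\ge0$, the remaining activations act as the identity, and $H_k=P^{k-r}H_r$.

*The error.* Membership in $C$ evolves as a two-state Markov chain. It leaves $C$ with probability $\alpha=2/(q+2)$ and enters $C$ with probability $\epsilon$. A walk started in $C$ is therefore in $C$ after $k-r$ steps with probability

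$$
p_k=\frac{\epsilon+\alpha(1-\alpha-\epsilon)^{k-r}}{\alpha+\epsilon}\longrightarrow p=\frac{1+2Je^{-x(1+1/(2J))}}{2J+1}.
$$

At every vertex of $C$, the GCN output exceeds the MLP output by at least $p_k\tau+1-p_k-4\beta$. The total degree of $C$ is $m(q+2)$. After rescaling, the error is thus at least

$$
b\sqrt{\frac{q+2}{2k}}\,\big(p_k\tau+1-p_k-4\beta\big)\longrightarrow\frac b{\sqrt x}\big(p\tau+1-p-4\beta\big).
$$

As $J\to\infty$, the right side tends to $\nu e^{-x}+b(1-e^{-x})/\sqrt x-4\beta b/\sqrt x$. So for $\beta$ small, $J$ large and all large $k$, the error is at least $\Psi(\nu,b)-\eta$.

After rescaling we also have $\sigma\le\nu/\sqrt d$. If $d$ is large enough, (3) gives $\|PZ\|\le\nu+\eta$ with probability at least $1-\beta$. The total failure probability is at most $2\beta+o(1)$, which is below $\eta$ for $\beta<\eta/3$ and large $k$. $\square$

**Proof of Proposition 11.** (a) Join one vertex $o$ to all vertices of two disjoint $m$-cliques. Let $\bar X$ equal $+1$ on one clique, $-1$ on the other, and $0$ at $o$. Then $L\bar X=\epsilon\bar X$ with $\epsilon=1/(m+1)$, and $\epsilon\|\bar X\|^2=2m$. All entries of $P$ are at most $\epsilon$, so $R(2)\le\epsilon$.

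Take both weights equal to $1$. At $o$, which has augmented degree $2m+1$, the MLP outputs $0$ and the GCN outputs $(1-\epsilon)m/(2m+1)$. The squared error is at least

$$
\frac{(1-\epsilon)^2m^2}{2m+1}=\big(\tfrac14-o(1)\big)\,\epsilon\|\bar X\|^2 .
$$

Theorem 8 gives the matching upper bound.

(b) Let $d=2$ and let every row of $\bar X$ be $(0,1)$. The first layer is $v\mapsto\operatorname{ReLU}(v_1)$, and all later weights are $1$. The MLP outputs $0$. The GCN outputs $H=P^{k-1}\operatorname{ReLU}(Pz)$, where $z$ is the first column of $Z$.

On a regular graph with augmented degree $\tilde d$, the entries of $Pz$ are centered Gaussians with a common variance $s^2$, and $n\tilde ds^2=\nu_1^2/2$. Therefore $\mathbb EH=(s/\sqrt{2\pi})\mathbf 1$, and

$$
\mathbb E\|H\|\ge\|\mathbb EH\|=\frac{\nu_1}{\sqrt{4\pi}}.\qquad\square
$$
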